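# The Exact Scale of the Modulus of Continuity in Risk Bounds for Regression Problems

Claude

*Autonomous unpublished manuscript*

Key-words: Model selection, Modulus of continuity, Expected risk, Partial transport, Random assignment

## Abstract

The modulus of continuity information criterion comes from a bound in which the empirical risk is multiplied by 3. This paper asks how small the modulus of continuity term can be when the empirical risk is multiplied by a constant $c$ and the bound must hold for all estimation functions. The answer is a partial transportation cost, which we evaluate. When the risk is measured on $M=N/c$ test samples, it is the cost of the unbalanced random assignment problem on the line, for which only bounds and approximations were available. We find its exact mean for all $M\leqslant N$, for both linear and quadratic cost. The limits are a complete elliptic integral and a rational function of $M/N$. For the expected risk, the scale is asymptotically $\kappa(c)l/N$ for every positive input density on an interval of length $l$. We give a formula for $\kappa(c)$ and show that $(c-1)\kappa(c)\to 1/2-1/\pi$ as $c\downarrow1$.

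## 1 Introduction

A model selection criterion balances the empirical risk against a penalty, so the selected model depends on the relative size of the two terms. Koo and Kil [1] proposed a penalty based on the modulus of continuity of the trained function. Their bound contains three times the empirical risk and the modulus at a scale $h_0$ equal to half the mean sample spacing. They regard the factor 3 as an overestimate which does not matter for model selection. However, a factor larger than one changes the order of the penalty that is needed. For bounds with factor one, the natural scale is the Wasserstein distance between the input distribution and the samples (see [2, 3] for bounds of this kind), which is of order $N^{-1/2}$ on an interval. With a factor $c>1$ it drops to order $N^{-1}$. We therefore ask for the exact scale that belongs to a given factor $c$.

By duality, this question leads to a transportation problem in which each training sample may receive up to $c$ times its own mass. The same relaxed distance was used for domain adaptation by Wu et al. [4]. For $M=N/c$ test samples, it is the problem of assigning $M$ random points on a line to distinct members of a set of $N$ random points. The balanced case $M=N$ is solved by sorting, and its mean cost is known [5, 6]. In the unbalanced case, the $N-M$ unused points must also be chosen. Panigrahy et al. [7] analyzed assignments in one direction by queueing methods. Akbarpour et al. [8] proved that the optimal mean total distance is bounded by a constant when $N\geqslant(1+\epsilon)M$. Zhai et al. [9] sought a closed formula and obtained approximations and a recursive upper estimate. To our knowledge, neither the exact mean nor its limit was known.

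We determine both. For uniform points on $[0,1]$ and $M/N\to\rho\in(0,1)$, the least total distance $C_1$ and the least total squared distance $C_2$ satisfy

$$E[C_1]\to\Theta(\rho):=\frac{1+\rho}{1-\rho}\left(\frac12-\frac1\pi\,\mathbf E\Big(\frac{2\sqrt\rho}{1+\rho}\Big)\right)\quad\text{and}\quad N\,E[C_2]\to\frac{\rho(3-\rho)}{6(1-\rho)^2},\tag{1}$$

where $\mathbf E(\eta)=\int_0^{\pi/2}(1-\eta^2\sin^2t)^{1/2}dt$. We also determine the scale for the expected risk itself. For $c=3$ it is asymptotically between $1.008h_0$ and $1.032h_0$.

Section 2 fixes the setting, and section 3 characterizes the valid risk bounds. Section 4 decomposes the assignment problem into levels. Section 5 solves it in the $L_1$ and $L_2$ senses. Section 6 treats the expected risk and general input densities. Section 7 gives numerical values, and section 8 concludes.

## 2 Risk Bounds and Transportation Costs

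Let $X=[0,l]$. The training samples $(x_i,y_i)$, $i=1,\dots,N$, are i.i.d. copies of $(x,y)$, where $x$ has an atomless distribution $P$ on $X$ and $y=f(x)+\epsilon$ with $f\in C(X)$. Fix $p\geqslant1$ and assume $E|\epsilon|^p<\infty$. For an estimation function $g\in C(X)$, put

$$R(g)_{L_p}=E|y-g(x)|^p\quad\text{and}\quad R_{emp}(g)_{L_p}=\frac1N\sum_{i=1}^N|y_i-g(x_i)|^p .$$

We also allow $R$ to be the *test risk*, the average over $M$ further independent samples $(x_j',y_j')$. Let $\mu$ be the input distribution used in $R$, so that $\mu=P$ or $\mu=\frac1M\sum_j\delta_{x'_j}$, and let $P_N=\frac1N\sum_i\delta_{x_i}$.

Let $\omega(g,h)=\max_{|u-v|\leqslant h}|g(u)-g(v)|$, and let $\bar\omega(g,\cdot)$ be its least concave majorant. It is classical that $\omega\leqslant\bar\omega\leqslant2\omega$ [10]. Moreover $\bar\omega(g,h)\leqslant h\,\mathrm{Lip}(g)$, so the estimates in [1] for trigonometric, radial and sigmoid networks apply to $\bar\omega$. We study bounds of the form

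$$R(g)_{L_1}\leqslant c\,R_{emp}(g)_{L_1}+\lambda\,\bar\omega(g,h)+B,\tag{2}$$

where $B$ may depend on the data but not on $g$, and hence has no effect on model selection. The criterion of [1] corresponds to $c=3$, $\lambda=\sqrt{\ln(2/\delta)/(2N)}$ and $h=h_0=l/(2N+2)$.

For finite measures with $\mu(X)\leqslant\nu(X)$, let $T_p(\mu,\nu)$ be the minimum of $\int|u-v|^pd\pi$ over measures $\pi$ whose first marginal is $\mu$ and whose second marginal is at most $\nu$. The following duality is standard; compare [4].

**Lemma 1** *Let $S(u)=(\nu-\mu)([0,u])$. Then*

$$T_1(\mu,\nu)=\max_{g\geqslant0,\ \mathrm{Lip}(g)\leqslant1}\int g\,d(\mu-\nu)=\min_A\int_0^l|S-A|\,du,\tag{3}$$

*where $A$ ranges over the nondecreasing functions with $0\leqslant A\leqslant S(l)$.*

*Proof.* Call the three quantities $T$, $D$ and $I$. If $\nu'$ is the second marginal of an optimal $\pi$, then $A(u)=(\nu-\nu')([0,u])$ shows that $I\leqslant T$.

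Integration by parts gives $\int g\,d(\mu-\nu)=\int g'S\,du-g(l)S(l)$ and $\int g'A\,du\leqslant g(l)S(l)$. Hence $D\leqslant I$.

By the Kantorovich–Rubinstein and minimax theorems, some $1$-Lipschitz $g$ satisfies $T=\int g\,d\mu-\max_{\nu'}\int g\,d\nu'$, where $\nu'\leqslant\nu$ has mass $\mu(X)$. The best $\nu'$ lies where $g$ is largest, so the maximum is $t\mu(X)+\int(g-t)_+d\nu$ for some $t$. Thus $T\leqslant\int(g-t)_+d(\mu-\nu)\leqslant D$. □

## 3 Risk Bounds Valid for All Estimation Functions

For $c\geqslant1$, define the scale $h_p=T_p(\mu,cP_N)^{1/p}$. It depends only on the inputs.

**Theorem 1** *The following statements hold almost surely.*

*(a) Let $B_p=R(f)_{L_p}^{1/p}+(cR_{emp}(f)_{L_p})^{1/p}+\bar\omega(f,h_p)$. Then for all $g\in C(X)$,*

$$R(g)_{L_p}^{1/p}\leqslant\big(cR_{emp}(g)_{L_p}\big)^{1/p}+\bar\omega(g,h_p)+B_p .$$

*(b) Let $\lambda,h>0$. There is a finite $B$ such that (2) holds for all $g\in C(X)$ if and only if $\lambda\geqslant1$ and $\lambda h\geqslant h_1$.*

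*Proof.* (a) Use an optimal $\pi$ to couple $(x,y)$ with a random index $i$ that takes each value with probability at most $c/N$. Then

$$|y-g(x)|\leqslant|y-f(x)|+|f(x)-f(x_i)|+|f(x_i)-y_i|+|y_i-g(x_i)|+|g(x_i)-g(x)| .$$

Take $L_p$ norms. A supporting line of $\bar\omega(g,\cdot)$ at $h_p$ has nonnegative coefficients, so by Minkowski's inequality the last term has norm at most $\bar\omega(g,h_p)$. The same applies to $f$. The other terms are bounded by the stated risks.

(b) Sufficiency follows from (a) and $\bar\omega(g,h_1)\leqslant\bar\omega(g,\lambda h)\leqslant\lambda\bar\omega(g,h)$. Conversely, apply (2) to $tg$ with $g\geqslant0$, divide by $t$ and let $t\to\infty$. This gives

$$\int g\,d(\mu-cP_N)\leqslant\lambda\bar\omega(g,h).$$

The maximizer in (3) yields $h_1\leqslant\lambda h$. The functions $g(u)=\min\{1,k\min_i|u-x_i|\}$ with $k\to\infty$ yield $1\leqslant\lambda$. □

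Thus $h_1$ is the exact threshold for the penalty. The bound of [1] has $\lambda<1$ for large $N$, so it cannot hold for all estimation functions at once. Its proof treats the function as fixed, and its extra term comparing the values at two training inputs vanishes on the last example above.

It remains to evaluate $h_p$. For the test risk with $c=N/M$, integrality of the assignment polytope gives $h_p^p=C_p/M$, where

$$C_p=\min_{\sigma\ \text{injective}}\ \sum_{j=1}^M|x'_j-x_{\sigma(j)}|^p .$$

## 4 Decomposition of the Assignment Cost into Levels

Let $d=N-M\geqslant0$, and label both sets of inputs in increasing order. Put $i(u)=\#\{i:x_i\leqslant u\}$ and $S(u)=i(u)-\#\{j:x'_j\leqslant u\}$. The walk $S$ goes from $0$ to $d$.

A *crossing* of the level $\ell\in\mathbb Z$ is a jump between $\ell-1$ and $\ell$. An *excursion* is the interval between two consecutive crossings of the same level. It is *upper* if $S\geqslant\ell$ inside it, and *lower* otherwise. With its endpoints, an excursion contains points $s_1<\dots<s_k$ of the same type as its left endpoint and points $t_1<\dots<t_k$ of the other type, and $s_{r+1}<t_r$. Define its *weight* as

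$$\sum_{r=1}^k(t_r-s_r)^p-\sum_{r=1}^{k-1}(t_r-s_{r+1})^p.\tag{4}$$

For $p=1$, this is its length.

For $1\leqslant\ell\leqslant d$, the excursions are alternately upper and lower, with weights $U_1,V_1,\dots,U_K,V_K$, where $K\geqslant0$. Put

$$\phi_\ell^*=\min_{0\leqslant j\leqslant K}\,(U_1+\dots+U_j+V_{j+1}+\dots+V_K).\tag{5}$$

For $\ell\leqslant0$, let $\phi_\ell^*$ be the total weight of the lower excursions. For $\ell>d$, let it be that of the upper excursions.

Decompositions by levels underlie the matching algorithms of [11, 12], and for $p=1$ the position of the unused points was also noted in [9]. We need the following form, which holds for every $p\geqslant1$.

**Lemma 2** $C_p=\sum_{\ell\in\mathbb Z}\phi^*_\ell$.

*Proof.* By convexity of the cost, it suffices to consider order preserving assignments. Such an assignment is determined by its unused training points $\tau_1<\dots<\tau_d$. Put $\tau_\ell=-\infty$ for $\ell\leqslant0$ and $\tau_\ell=\infty$ for $\ell>d$.

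Given $u$ and $\ell$, let $j=i(u)+1-\ell$. Put $w_\ell(u)=p|u-x'_j|^{p-1}$ if $1\leqslant j\leqslant M$, and $w_\ell(u)=0$ otherwise. In the first case, counting points shows that

- $x'_j\leqslant u$ if and only if $S(u)<\ell$, and
- the partner of $x'_j$ is at most $u$ if and only if $u<\tau_\ell$.

The cost of $x'_j$ is the integral of $p|u-x'_j|^{p-1}$ between $x'_j$ and its partner. Therefore the total cost is $\sum_\ell\phi_\ell(\tau_\ell)$, where

$$\phi_\ell(\tau)=\int_{\{u<\tau,\ S\geqslant\ell\}}w_\ell\,du+\int_{\{u\geqslant\tau,\ S<\ell\}}w_\ell\,du .$$

On an upper excursion, $x'_j=t_r$ for $u\in[s_r,s_{r+1})$, where $s_{k+1}=t_k$. On a lower excursion, $x'_j=s_r$ for $u\in[t_{r-1},t_r)$, where $t_0=s_1$. In both cases the integral of $w_\ell$ is (4). So $\phi_\ell(\tau_\ell)=\phi_\ell^*$ for $\ell\notin[1,d]$.

For $1\leqslant\ell\leqslant d$, the function $\phi_\ell$ is nonincreasing where $S<\ell$ and nondecreasing where $S\geqslant\ell$. Its minimum is therefore attained at an upward crossing $\tau_\ell^*$, which is a training point, and equals (5).

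It remains to show that the $\tau^*_\ell$ increase, so that they define an assignment. They are distinct, since they cross different levels. Suppose $\tau^*_{\ell+1}<\tau^*_\ell$. Between these points $\ell+1\leqslant i(u)\leqslant M+\ell-1$, so both $j$ and $j-1$ lie in $[1,M]$. There

$$\phi_\ell'(u)=p|x'_j-u|^{p-1}\operatorname{sgn}(x'_j-u)\geqslant\phi'_{\ell+1}(u).$$

The inequality is strict where $S=\ell$, and $S$ takes this value on its way from $\ell+1$ to $\ell-1$. Integrating gives the contradiction

$$0\geqslant\phi_\ell(\tau_\ell^*)-\phi_\ell(\tau^*_{\ell+1})>\phi_{\ell+1}(\tau^*_\ell)-\phi_{\ell+1}(\tau^*_{\ell+1})\geqslant0 .\qquad\square$$

The levels are dependent, but only their separate means are needed. These can be expressed through a queue.

Fix $0<\rho<1$, and put $a=1/(1+\rho)$ and $b=\rho/(1+\rho)$. Consider a busy period of the first-come first-served M/M/1 queue with arrival rate $b$ and service rate $a$. Let $U$ be the quantity (4) formed from its arrival times $s_r$ and departure times $t_r$. The two sums in (4) then run over the sojourn times and the waiting times.

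A busy period has $1/(1-\rho)$ customers on average. The stationary sojourn time is exponential with rate $a-b$. The stationary waiting time has the same law with probability $\rho$ and is zero otherwise [13]. By regeneration,

$$E[U]=\Gamma(p+1)\Big(\frac{1+\rho}{1-\rho}\Big)^p .$$

Let $U^{(k)}$ and $V^{(k)}$ be independent sums of $k$ independent copies of $U$, and define

$$m_p(\rho)=\sum_{k\geqslant1}\frac{\rho^k}{k}E\min\{U^{(k)},V^{(k)}\}\quad\text{and}\quad r_j=\binom{N+M}{M-j}\Big/\binom{N+M}{M}.\tag{6}$$

**Lemma 3** *Let the inputs be uniform on $[0,1]$. If*

$$d\,m_p(\rho)+\frac{2\rho}{(1-\rho)^2}E[U]=\sum_{j\geqslant1}e_j\rho^j\quad\text{for }0<\rho<1,\tag{7}$$

*then*

$$E[C_p]=\frac{\Gamma(N+M+1)}{\Gamma(N+M+1+p)}\sum_{j=1}^Mr_je_j .$$

*Proof.* The steps of $S$ form a uniformly random word, independent of the $N+M+1$ spacings. Replace the spacings by independent exponential variables of mean one. Their sum is a gamma variable independent of their proportions, so the mean cost becomes

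$$\tilde C_M=E[C_p]\,\frac{\Gamma(N+M+1+p)}{\Gamma(N+M+1)}.$$

Now fix $d$ and make $M$ random, giving each word from $0$ to $d$ the mass $(ab)^M$. The Dyck words have total mass $1+\rho$, and the standard binomial series gives

$$Z_d=\sum_M\binom{2M+d}{M}(ab)^M=\frac{(1+\rho)^{d+1}}{1-\rho},\qquad\sum_M\binom{2M+d}{M-j}(ab)^M=\rho^jZ_d.\tag{8}$$

Normalize the masses by $Z_d$.

First, let $1\leqslant\ell\leqslant d$. A word factors uniquely into a prefix ending with the first crossing of $\ell$, then $K$ blocks, and then a suffix with no crossing. A block consists of a Dyck word, a down step, a reflected Dyck word and an up step. The blocks have total mass $ab(1+\rho)^2=\rho$. Hence $Pr\{K\geqslant k\}=\rho^k$, and given $K$ the excursions are independent.

A Dyck word with $i$ down steps has probability $(ab)^i/(1+\rho)=a^{i+1}b^i$. This is its probability in the queue, whose holding times have rate $a+b=1$. So all $U_i$ and $V_i$ have the law of $U$.

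With $W_j=\sum_{i\leqslant j}(V_i-U_i)$, we have $\phi_\ell^*=\sum_{i\leqslant K}V_i-\max_{0\leqslant j\leqslant K}W_j$. The formula of Kac and Spitzer [14], $E\max_{0\leqslant j\leqslant n}W_j=\sum_{k=1}^nE(W_k)_+/k$, gives

$$E[\phi^*_\ell]=\sum_{k\geqslant1}\rho^k\Big(E[U]-\frac1kE(W_k)_+\Big)=m_p(\rho).\tag{9}$$

Second, let $\ell=1-k$ or $\ell=d+k$ with $k\geqslant1$. By the reflection principle and (8), this level is crossed with probability $\rho^k$. Given a crossing, the word contains one excursion that counts toward $\phi_\ell^*$, followed by a geometric number of blocks, each containing one more. So $E[\phi_\ell^*]=\rho^kE[U]/(1-\rho)$.

By Lemma 2, $\sum_M\binom{2M+d}{M}\tilde C_M(ab)^M$ is $Z_d$ times (7). The claim follows from (8) on comparing the coefficients of $(ab)^M$. □

## 5 Exact Scales for the Test Risk in the $L_1$ and $L_2$ Senses

In this section the inputs are uniform on $[0,1]$ and $1\leqslant M\leqslant N$.

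**Theorem 2** *The mean cost in the $L_1$ sense is*

$$E[C_1]=\frac1{N+M+1}\sum_{j=1}^Mr_j\big(2j^2+(N-M)q_j\big),\tag{10}$$

*where*

$$q_j=j-\frac12-\sum_{1\leqslant i\leqslant j/2}\binom{1/2}{i}^2\Big(j-2i+\frac12\Big).$$

*Proof.* Here $U$ is the length of a busy period. Conditioning on the first event shows that $\beta=E[e^{-\mathrm i\theta U}]$ satisfies $(1+\mathrm i\theta)\beta=a+b\beta^2$.

Write $\sqrt\rho\,\beta=e^{-v-\mathrm i\chi}$ and $\eta=2\sqrt{ab}=2\sqrt\rho/(1+\rho)$. The equation becomes $1+\mathrm i\theta=\eta\cosh(v+\mathrm i\chi)$. Eliminating $\chi$ gives, for $\theta>0$,

$$\theta=\tanh v\,\sqrt{\eta^2\cosh^2v-1}.$$

This is an increasing bijection from $(v_0,\infty)$ onto $(0,\infty)$, where $\eta\cosh v_0=1$.

The variable $W_k$ is symmetric with characteristic function $|\beta|^{2k}$, so $E(W_k)_+=\frac1\pi\int_0^\infty(1-|\beta|^{2k})\theta^{-2}d\theta$. Therefore

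$$\sum_{k\geqslant1}\frac{\rho^k}kE(W_k)_+=\frac1\pi\int_0^\infty\ln\frac{1-e^{-2v}}{1-\rho}\,\frac{d\theta}{\theta^2}=\frac1\pi\int_{v_0}^\infty(\coth v-1)\frac{dv}\theta .$$

The integration by parts has no boundary terms, since the logarithm is bounded and is $O(\theta^2)$ at zero.

Substitute $1/\cosh v=\eta\sin t$, and put $\Delta=(1-\eta^2\sin^2t)^{1/2}$. Then $\tanh v=\Delta$, $\theta=\Delta\cot t$ and $|dv|=\cot t\,dt/\Delta$. The last expression becomes

$$\frac1\pi\int_0^{\pi/2}(\Delta^{-3}-\Delta^{-2})\,dt=\frac{\mathbf E(\eta)}{\pi(1-\eta^2)}-\frac1{2\sqrt{1-\eta^2}} .$$

Since $\sqrt{1-\eta^2}=(1-\rho)/(1+\rho)$, we also have

$$\frac{\rho}{1-\rho}E[U]=\frac1{2(1-\eta^2)}-\frac1{2\sqrt{1-\eta^2}} .$$

Now (9) gives

$$m_1(\rho)=\Big(\frac{1+\rho}{1-\rho}\Big)^2\Big(\frac12-\frac{\mathbf E(\eta)}\pi\Big).\tag{11}$$

By Parseval's identity,

$$\frac2\pi(1+\rho)\mathbf E(\eta)=\frac1{2\pi}\int_0^{2\pi}|1+\rho e^{\mathrm it}|\,dt=\sum_{i\geqslant0}\binom{1/2}i^2\rho^{2i}.$$

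Together with $\frac{1+\rho}{2(1-\rho)^2}=\sum_{j\geqslant0}(j+\frac12)\rho^j$, this shows that $m_1=\sum_{j\geqslant1}q_j\rho^j$. The second term of (7) is $2\rho(1+\rho)/(1-\rho)^3=\sum_j2j^2\rho^j$. Lemma 3 gives (10). □

For $p=2$ the law of $U$ is less convenient. We avoid it by joining the excursions into a closed loop.

**Theorem 3** *With $d=N-M$, the mean cost in the $L_2$ sense is*

$$E[C_2]=\frac{1}{(N+M+1)(N+M+2)}\left(\frac{d\,r_1}6+\frac13\sum_{j=1}^Mr_j\big(4j(2j^2+1)+d(2j^2-1)\big)\right).\tag{12}$$

*Proof.* A *loop* with $n$ peaks is a vector $(v_1,w_1,\dots,v_n,w_n)\in\mathbb R^{2n}$ with $v_i<w_i>v_{i+1}$, where $v_{n+1}=v_1$. For a loop, put

$$H(t)=\#\{i:v_i<t<w_i\},\qquad L=\int H\,dt,\qquad F=\min\Big\{2\int t_+H\,dt,\ 2\int t_-H\,dt\Big\}.$$

Let $\Lambda_n$ be the measure on loops with density $(ab)^ne^{-L}$. It is invariant under cyclic shifts of the index and under vertical translations.

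First, we express $m_2$ through $\Lambda_n$. In a busy period, list the sojourn times and the positive waiting times alternately. This sequence rises by exponential amounts of rate $a$ and falls by exponential amounts of rate $b$, until a fall passes zero. With $k_1$ customers and total rise $L_1$, its density is $a^{k_1}b^{k_1-1}e^{-L_1}$.

Concatenate $2k$ independent such sequences, changing the sign of every second one, and move the last entry to the front. Up to null sets, this is a bijection onto the loops with $H(0)=k$ and $v_1<0<w_1$. It turns $\min\{U^{(k)},V^{(k)}\}$ into $F$, and the total rises add up to $L$. A pair of periods with $k_1$ and $k_2$ customers contributes $k_1+k_2-1$ peaks, and

$$\rho\,a^{k_1+k_2}b^{k_1+k_2-2}=(ab)^{k_1+k_2-1}.$$

Hence, by cyclic invariance,

$$\rho^kE\min\{U^{(k)},V^{(k)}\}=\sum_n\int_{H(0)=k,\ v_1<0<w_1}F\,d\Lambda_n=\sum_n\frac kn\int_{H(0)=k}F\,d\Lambda_n .$$

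Since $F=0$ almost everywhere on $\{H(0)=0\}$, we obtain $m_2=\sum_n\frac1n\int F\,d\Lambda_n$.

Second, we integrate over the vertical translations of a loop. With $\bar t=\int tH\,dt/L$,

$$\int_{\mathbb R}\min\Big\{2\int(t-s)_+H\,dt,\ 2\int(s-t)_+H\,dt\Big\}ds=\int(t-\bar t)^2H\,dt=:Q,$$

because the first entry is the smaller one exactly when $s>\bar t$. The remaining coordinates are the rises and the falls. These are $L$ times two independent uniform points of the simplex, and $L$ carries the measure $(ab)^nL^{2n-2}e^{-L}dL/((n-1)!)^2$. The quantity $Q$ is homogeneous of degree three.

Third, we compute the mean of $Q$ when $L=1$. Place the rises end to end on a circle of length one, and rotate uniformly. The junctions are then $n$ independent uniform points. The height $D(u)$ has slope one and drops at the junctions, and $Q=\frac12\iint(D(u)-D(u'))^2du\,du'$.

An arc of length $u$ contains a binomial$(n,u)$ number $J$ of junctions. Given $J$, the total fall on the arc has mean $J/n$ and variance $J(n-J)/(n^2(n+1))$. The mean square increment of $D$ over the arc is therefore

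$$\frac{u(1-u)}n+\frac{(n-1)u(1-u)}{n(n+1)}=\frac{2u(1-u)}{n+1},$$

and $E[Q]=1/(6(n+1))$.

Integrating over $L$ gives

$$m_2=\sum_{n\geqslant1}\frac{(2n+1)!\,(ab)^n}{6n(n+1)((n-1)!)^2}=\frac16\sum_{n\geqslant0}\Big(2n-1+\frac1{n+1}\Big)\binom{2n}n(ab)^n .$$

The three series on the right sum to $4\rho(1+\rho)/(1-\rho)^3$, $-(1+\rho)/(1-\rho)$ and $1+\rho$. Thus

$$m_2(\rho)=\frac{\rho(3-\rho)(1+\rho)^2}{6(1-\rho)^3}=\frac\rho6+\frac13\sum_{j\geqslant1}(2j^2-1)\rho^j.\tag{13}$$

The second term of (7) is $4\rho(1+\rho)^2/(1-\rho)^4=\frac43\sum_jj(2j^2+1)\rho^j$. Lemma 3 gives (12). □

**Corollary 1** *If $N\to\infty$ and $M/N\to\rho\in(0,1)$, then (1) holds. If instead $(N-M)/\sqrt N\to s\in[0,\infty)$, then*

$$\frac{E[C_1]}{\sqrt N}\to\int_0^\infty\Big(t^2+\Big(1-\frac2\pi\Big)st\Big)e^{-t^2-st}dt .$$

*Proof.* We have $r_j=\prod_{i=1}^j\frac{M-i+1}{N+i}$. In the first case $r_j\leqslant(M/N)^j$ and $r_j\to\rho^j$. By dominated convergence, $E[C_1]\to\frac{1-\rho}{1+\rho}m_1$ and $NE[C_2]\to\frac{1-\rho}{(1+\rho)^2}m_2$. Now use (11) and (13).

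In the second case $r_j\leqslant e^{-j^2/(2N)}$, and $r_j\to e^{-t^2-st}$ when $j/\sqrt N\to t$. Also $q_j/j\to2-4/\pi$, since $\sum_{i\geqslant0}\binom{1/2}i^2=4/\pi$. So (10), divided by $\sqrt N$, converges as a Riemann sum. □

Consequently the mean scale is of order $N^{-1/2}$ as long as $c-1=O(N^{-1/2})$, and of order $N^{-1}$ for every fixed $c>1$.

## 6 Exact Scale for the Expected Risk

Let $\Pi_\alpha$ and $\Pi'_\beta$ be independent Poisson processes of rates $\alpha$ and $\beta$. In this section $S(t)$ is either $c\Pi_\alpha(t)-t$ or $\Pi_\alpha(t)-\Pi'_\beta(t)$, and it has positive mean. Since $E[e^{-zS(1)}]<1$ for small $z>0$, both $E\sup_tS(t)_-$ and $\int_0^\infty E[S(t)_-]dt$ are finite.

Let $G_r(S)$ be the measure of the set of $x>0$ for which there is a finite $t\leqslant r$ such that $S<-x$ on more than half of $[0,t]$. Define

$$\kappa[S]=E[G_\infty(S)]\quad\text{and}\quad\kappa(c)=\kappa[c\Pi_1(t)-t].$$

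The number $\kappa[S]$ is finite, because $G_\infty\leqslant\sup S_-$. It is unchanged by a linear change of time and is homogeneous of degree one in $S$.

**Lemma 4** *Let $q\geqslant0$ be integrable on $[0,1]$, and put*

$$J_T(q)=\frac1T\inf_A\int_0^T|S-A|\,q(t/T)\,dt,$$

*where $A$ is nondecreasing with $0\leqslant A\leqslant S(T)$. Put $J_T=0$ if $S(T)<0$. Then $J_T(q)\to\kappa[S]\int_0^1q$ in probability as $T\to\infty$. For $q=1$ the convergence is also in mean.*

*Proof.* First, let $I(T)$ be the infimum of $\int_0^T|S-A|$ over all nondecreasing $A$. As is usual in isotonic regression [15], we minimize level by level. For $\ell\in\mathbb R$, let

$$Z_\ell(t)=\int_0^t(1_{S\leqslant\ell}-1_{S>\ell})\,ds .$$

If $A$ passes the level $\ell$ at time $\tau$, the sets $\{S>\ell\}$ and $\{A>\ell\}$ differ in measure by $|\{t\leqslant T:S\leqslant\ell\}|-Z_\ell(\tau)$, in the sense of symmetric difference. The integral of this quantity over $\ell$ is $\int|S-A|$. The integrand of $Z_\ell$ is nondecreasing in $\ell$, and so is the last maximizer of $Z_\ell$. Hence a single $A$ is optimal at almost every level.

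The function $Z_\ell$ has slopes $\pm1$. Its maximum is the time it spends rising at its running maximum. The optimal contribution of the level $\ell$ is therefore

$$|\{t\leqslant T:\ S(t)\leqslant\ell\ \text{ and }\ Z_\ell(s)>Z_\ell(t)\text{ for some }s\in[0,t)\}| .$$

Integrating with $\ell=S(t)+x$ gives $I(T)=\int_0^TG_t(S^t)\,dt$, where $S^t(s)=S(t)-S(t-s)$.

Extend $S$ to negative times. Apart from its values at jump times, $S^t$ has the law of $S$. The process $G_\infty(S^t)$ is stationary and ergodic, it dominates $G_t(S^t)$, and $E[G_t(S^t)]\uparrow\kappa[S]$. By the ergodic theorem, $I(T)/T\to\kappa[S]$ in mean.

Second, truncating $A$ to $[0,S(T)]$ adds at most $\int_0^T\big(S(t)_-+(S(t)-S(T))_+\big)dt$ to its cost. This has bounded mean, which proves the case $q=1$. For a step function $q$, apply these two results on each step $[s,t]$. The unconstrained problems give a lower bound. Their solutions, truncated to $[S(s),S(t)]$, concatenate to an admissible $A$ with probability tending to one, and give the upper bound.

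Finally, truncating $A(t)$ to the interval from $\inf_{[t,T]}S$ to $\sup_{[0,t]}S$ keeps it admissible and does not increase $|S-A|$. This interval contains $S(t)$ and has mean length at most $2E\sup S_-$. Hence

$$E|J_T(q)-J_T(\tilde q)|\leqslant2E[\sup S_-]\,\|q-\tilde q\|_1,$$

and the general case follows by approximation. □

**Theorem 4** *Let $P$ have a density that is positive almost everywhere on $[0,l]$.*

*(a) For the expected risk and $c>1$, $Nh_1\to l\,\kappa(c)$ in probability.*

*(b) If $M/N\to\rho\in(0,1)$, then $C_1\to l\,\Theta(\rho)$ in probability.*

*Proof.* The quantile function of $P$ is absolutely continuous, and its derivative $q$ has integral $l$. Suppose first that the sample sizes are Poisson with means $\alpha N$ and $\beta N$. The substitution $t=NP([0,u])$ in (3) turns both $NT_1(P,\frac cN\sum_i\delta_{x_i})$ and $C_1$ into $J_N(q)$, for the first and the second form of $S$ respectively. So Lemma 4 applies.

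In case (a), scaling gives $\kappa[S]=\kappa(c\alpha)/\alpha$. The function $\kappa(c)$ is convex, because $I(T)$ is convex in $S$. It is therefore continuous on $(1,\infty)$.

In case (b), $E[J_N(1)]$ is the average of (10) over the Poisson sample sizes. By Corollary 1, the bound $C_1\leqslant M$ on $[0,1]$, and exponential concentration of the sizes, it tends to $\Theta(\beta/\alpha)$. So $\kappa[S]=\Theta(\beta/\alpha)$, which is also continuous.

The cost does not increase when training points are added or test points are removed. With probability tending to one, a sample of fixed size lies between nested Poisson samples whose mean sizes are $1-\varepsilon$ and $1+\varepsilon$ times its own. Letting $\varepsilon\to0$ proves both claims. □

Only the length of the domain enters the limit. A scale proportional to $l/N$, which [1] proposes for evenly spread samples, is thus correct for all these densities. We now compute the constant.

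**Theorem 5** *For $c>1$, let $\psi(z)=z-1+e^{-cz}$ and*

$$\Psi(z,z')=\frac{\psi(z)-\psi(z')}{(z-z')(\psi(z)+\psi(z'))},\qquad\Psi(z,z)=\frac{\psi'(z)}{2\psi(z)}.$$

*Let $\Psi_r$ be the matrix $(\Psi(i,j))_{i,j=1}^r$ and $\mathbf u_r=(1,\frac12,\dots,\frac1r)^T$. Then*

$$\mathbf u_r^T\Psi_r^{-1}\mathbf u_r\uparrow\kappa(c)\quad\text{as }r\to\infty,\qquad\text{and}\qquad\lim_{c\downarrow1}\,(c-1)\kappa(c)=\frac12-\frac1\pi.\tag{14}$$

*Proof.* Let $S(t)=c\Pi_1(t)-t$, so that $E[e^{-zS(t)}]=e^{t\psi(z)}$. Let $\gamma\in(0,1)$ be the positive zero of $\psi$. As $S$ has no downward jumps, the hitting time $\tau_x$ of $-x$ satisfies $E[e^{-\psi(z)\tau_x}]=e^{-zx}$ for $z>\gamma$.

Started from zero, $S$ stays negative for a time $V$. It then stays positive for a time $U\leqslant\infty$, and starts afresh if $U$ is finite. Time reversal turns the event $V>t$ into the event that $S$ is at a new minimum at time $t$. During such times the minimum falls at unit speed. Hence

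$$\int_0^\infty e^{-\psi(z)t}Pr\{-S(t)\in dy,\ V>t\}\,dt=e^{-zy}dy\quad(y>0).\tag{15}$$

Put $n(t)=Pr\{V>t\}$ and $e_z(t)=e^{-\psi(z)t}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(0,\infty)$. By (15), $\langle n,e_z\rangle=1/z$ and $\int n=1/\gamma$, so $n\in L_2$. Comparing Laplace transforms gives $\int_0^\infty Pr\{\tau_x\in dw\}\,dx=n(w)\,dw$.

Jumps occur at rate one, and a jump from $-y>-c$ ends the period $V$ at height $c-y$. So (15) also gives

$$E[e^{-\psi(z)V-\psi(z')U}]=\int_0^ce^{-zy-z'(c-y)}dy=1-\frac{\psi(z)-\psi(z')}{z-z'}.\tag{16}$$

In particular, the law of $(V,U)$ on $\{U<\infty\}$ is symmetric, and it has mass $1-\psi'(\gamma)<1$.

When $S$ first reaches $-x$, the time spent above that level exceeds the time spent below it by $w=\tau_x$. The next cycle overturns this lead if $V>w$, and otherwise changes it to $w-V+U$. Define

$$\mathcal K\varphi(w)=E[\varphi(w-V+U);\ V\leqslant w,\ U<\infty].$$

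The lead is eventually overturned with probability $\sum_{j\geqslant0}\mathcal K^jn(w)$. Integrating over $x$ gives $\kappa(c)=\sum_j\langle n,\mathcal K^jn\rangle$. Moreover,

$$\langle\varphi_1,\mathcal K\varphi_2\rangle=E\Big[\int_0^\infty\varphi_1(u+V)\varphi_2(u+U)\,du;\ U<\infty\Big].$$

So $\mathcal K$ is self-adjoint with norm at most $1-\psi'(\gamma)$, and

$$\kappa(c)=\langle n,(1-\mathcal K)^{-1}n\rangle=\sup_{\varphi\neq0}\frac{\langle n,\varphi\rangle^2}{\langle\varphi,(1-\mathcal K)\varphi\rangle}.\tag{17}$$

By (16), $\langle e_z,(1-\mathcal K)e_{z'}\rangle=\Psi(z,z')$. The supremum over the span of $e_1,\dots,e_r$ is therefore $\mathbf u_r^T\Psi_r^{-1}\mathbf u_r$. By the Müntz theorem [10], the functions $e^{-s_jt}$ are complete in $L_2(0,\infty)$ if $0<s_j\uparrow\infty$ and $\sum1/s_j=\infty$. This applies to $s_j=\psi(j)$ and proves the first claim.

For the second claim, consider the two families

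$$\varepsilon S(t/\varepsilon^2)\ \text{ with }\varepsilon=c-1,\qquad\varepsilon(\Pi_a-\Pi'_b)(t/\varepsilon^2)\ \text{ with }\varepsilon=\frac{1-\rho}{1+\rho}.$$

As $\varepsilon\to0$, both converge in law to Brownian motion with unit drift. The functional $G_r$ is $1$-Lipschitz for the uniform norm on $[0,r]$, and every path $Y$ satisfies $0\leqslant G_\infty(Y)-G_r(Y)\leqslant\sup_{t\geqslant r/2}Y(t)_-$.

For small $\varepsilon$, each member $Y$ of either family satisfies $E[e^{-Y(t)}]\leqslant e^{-t/4}$. The maximal inequality for supermartingales then gives

$$Pr\Big\{\sup_{t\geqslant r/2}Y(t)_->x\Big\}\leqslant e^{-x-r/8}\quad(r\geqslant0,\ x>0).$$

So $G_\infty(Y)$ is uniformly integrable, and the mean truncation error tends to zero uniformly. Hence $\kappa[Y]$ has the same limit along both families. Along the first it equals $(c-1)\kappa(c)$. Along the second it equals $\varepsilon\Theta(\rho)$, which tends to $1/2-1/\pi$ since $\mathbf E(1)=1$. □

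## 7 Numerical Values

The values below come from the formulas; no simulation is used.

**Case 1: small samples.** For $M=1$, (10) and (12) reduce to the nearest neighbor moments

$$\frac{N+3}{2(N+1)(N+2)}\quad\text{and}\quad\frac{N+7}{2(N+1)(N+2)(N+3)}.$$

For $N=3$ and $M=2$, (10) gives $35/96$, which agrees with a direct calculation over the ten orderings of the points.

**Case 2: the test risk.** For uniform inputs on $[0,1]$ and $c=N/M$, Corollary 1 gives these limits.

| $c$ | 2 | 3 | 4 | $c\to\infty$ |
|---|---|---|---|---|
| $\lim N\,E[h_1]$ | 0.873 | 0.687 | 0.625 | 1/2 |
| $\lim N^2E[h_2^2]$ | 5/3 | 1 | 22/27 | 1/2 |

Since $T_p$ is convex in its first argument, $E[C_p]/M$ also bounds $E[h_p^p]$ for the expected risk, at every sample size.

**Case 3: the expected risk with $c=3$.** Taking $\varphi=e_2$ in (17) gives, for every $c>1$,

$$\kappa(c)\geqslant\frac{1+e^{-2c}}{2(1-ce^{-2c})}>\frac12 .$$

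For an upper bound, let $\psi(z)=1$, $\varphi(t)=e_z(t)=e^{-t}$ and $\xi=n-\varphi+\mathcal K\varphi$. Then

$$\kappa(c)=2\langle n,\varphi\rangle-\langle\varphi,(1-\mathcal K)\varphi\rangle+\langle\xi,(1-\mathcal K)^{-1}\xi\rangle\leqslant\frac2z-\frac{\psi'(z)}2+\frac{\|\xi\|^2}{\psi'(\gamma)} .$$

The time $V$ is at least the first jump time, with equality if that jump occurs before time $c$. So $0\leqslant n-\varphi\leqslant e^{-c}$, and $\|n-\varphi\|^2\leqslant e^{-c}(1/\gamma-1)$. By Minkowski's inequality and (16),

$$\|\mathcal K\varphi\|\leqslant\frac{E[e^{-U}]}{\sqrt2}=\frac1{\sqrt2}\Big(1-\frac1{z-\gamma}\Big).$$

For $c=3$ we have $\gamma\approx0.94048$ and $z\approx1.99750$. Then $2/z-\psi'(z)/2<0.5051$, $\|\xi\|<0.0943$ and $\psi'(\gamma)>0.821$. Therefore

$$0.504<\kappa(3)<0.516 .$$

By Theorem 4, $h_1/h_0$ converges in probability to $2\kappa(3)\in(1.008,1.032)$. The criterion that corresponds to a bound valid for all estimation functions is

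$$R_{emp}(g)_{L_1}+\tfrac13\,\bar\omega(g,h_1).$$

So the scale $h_0$ of [1] is close to the threshold but slightly below it, and the factor $\sqrt{\ln(2/\delta)/(2N)}$ has to be replaced by one.

## 8 Conclusion

A factor $c$ on the empirical risk determines an exact scale for the modulus of continuity. For $N/c$ test samples, we computed the mean of this scale by solving the unbalanced random assignment problem on the line, for linear and quadratic cost and for all sample sizes. For the expected risk, the scale is asymptotically $\kappa(c)l/N$ for every positive input density.

Three limitations remain. The constant $\kappa(c)$ is given as an increasing limit of explicit expressions, and we have not found a closed form for it. In the $L_2$ sense, the scale $h_2$ is proved sufficient for the risk bound, but not necessary. Finally, our results concern bounds that hold for all continuous functions, so a smaller penalty may suffice for a particular family of models or learning algorithm.
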